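\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{center}
{\Large\bf Limits of Learning to Control: Superpolynomial Active Sets and\\[2pt]
Conditional Lower Bounds for Neural Solvers of Nonsmooth Poisson Control}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\hrulefill

{\small\noindent{\bf Abstract.}
We ask whether the solution operator of a nonsmooth optimal control problem can be approximated at an exponential rate, uniformly over a ball of analytic data. We consider distributed control of the Poisson equation on the unit square, with a fixed regularization parameter and a fixed constraint $0\le u\le u_b$. We construct data of degree $n$ whose active set has at least $n^{c\log n}$ connected components. It follows that, in the worst case, a piecewise polynomial method on convex cells needs complexity $(\log\frac1\varepsilon)^{c\log\log(1/\varepsilon)}$ to reach accuracy $\varepsilon$, even if the mesh is adapted to the solution. The same construction makes the optimal control decide Boolean satisfiability. Consequently, neural networks of size polynomial in $\log\frac1\varepsilon$, with weights and neuron values at most exponential in the size, cannot reach uniform accuracy $\varepsilon$ unless 3-SAT on $N$ variables has circuits of size $2^{O(\sqrt N)}$. This applies in particular to finite implementations of unrolled networks such as the iUzawa-Net.\par}

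\noindent\hrulefill

\section{Introduction}

A real-time solver for an optimal control problem is prepared offline and then evaluated on many instances. Its quality is measured by the online cost of reaching accuracy $\varepsilon$ on a whole class of data. For linear elliptic equations with analytic data, $hp$ methods and neural networks reach this accuracy with a size polynomial in $\log(1/\varepsilon)$. We call this an \emph{exponential rate}.

There are good reasons to expect the same rate when a bound is imposed on the control. The problem remains strongly convex, first-order methods converge linearly, and the only nonlinearity is a pointwise projection, which a ReLU network represents exactly. We show that the expectation fails for the standard model problem. The failure is unconditional for piecewise polynomial methods. For neural networks it holds under a weak assumption from complexity theory.

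\subsection{Model}

Let $\Omega=(0,1)^2$, with points written $(x,z)$. Fix $\alpha>0$ and $u_b\in(0,\infty]$, and consider
\begin{equation}\label{eq:ocp}
\min_{u,y}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2
\quad\text{s.t.}\quad -\Delta y=u+f\ \text{in }\Omega,\quad y|_{\partial\Omega}=0,\quad 0\le u\le u_b .
\end{equation}
The solution operator is $T:(y_d,f)\mapsto u^*$. Fix $r\ge2$. Let $\cB$ be the set of real-valued pairs $(y_d,f)$ whose components extend holomorphically to $\{|x|<r,\ |z|<r\}\subset\mathbb C^2$ with modulus at most one. We study the approximation of $T$ in the norm of $L^2(\Omega)$, uniformly on $\cB$. The letters $c$ and $C$ in estimates denote positive constants that depend only on $\alpha$, $u_b$ and $r$.

Since $T$ is Lipschitz continuous, $O(\log^2(1/\varepsilon))$ Taylor coefficients of the data determine $u^*$ to accuracy $\varepsilon$. Thus a lack of information is no obstacle to an exponential rate.

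\subsection{Classical Numerical Methods for Problem (\ref{eq:ocp})}

The optimal control has kinks along the boundary of the active set \cite{Tro}, which limits the order of finite elements on fixed meshes. The variational discretization of Hinze \cite{Hin} represents the control as the projection of a piecewise polynomial, so that the kinks need not lie on the mesh. Wachsmuth and Wurst \cite{WW} obtained exponential convergence of an $hp$ method for boundary control, where the switching set consists of points.

For distributed control, any such approach depends on how complicated the active set can be. Free boundaries can inherit arbitrary complexity from $C^\infty$ data, as in Schaeffer's examples for the obstacle problem \cite{Sch}. For data of degree $n$, the analogy with algebraic curves suggests a number of components polynomial in $n$. We show that this analogy is false.

\subsection{Operator Learning and Optimization-Informed Neural Networks}

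Exponential expression rates for linear elliptic problems were proved in \cite{MOPS,MS}; see \cite{SWZ} for a survey that also covers algorithm unrolling. Schwab and Stein \cite{SS} unrolled projection methods for variational inequalities. Neural surrogates have also been proposed for control problems whose Kolmogorov widths decay slowly \cite{KLM}.

Our starting point is the iUzawa-Net of Song, Yuan, Yue and Zeng \cite{SYYZ}, which unrolls an inexact Uzawa method for a class of problems containing \eqref{eq:ocp}. They prove that $O(\log(1/\varepsilon))$ layers with shared weights reach accuracy $\varepsilon$ on a compact set of data. Their theorem does not bound the size of the shared layer. An exponential rate would follow if this size could be taken polynomial in $\log(1/\varepsilon)$ on $\cB$.

The lower bounds known to us do not decide this question. Those of Lanthaler and Stuart \cite{LS} concern worst-case operators of finite regularity, whereas $T$ is one specific operator. Kawamura, Steinberg and Ziegler \cite{KSZ} proved hardness of the Poisson equation, and Feischl, Gr\"a\ss le and Zehetgruber \cite{FGZ} proved hardness of quadrature for neural networks. In both works the hard computation is already encoded in a non-analytic input function. In our setting the inputs are easy to integrate and the unconstrained problem is solved explicitly. All the difficulty is created by the constraint.

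\subsection{Methodology}

Unrolling turns a control problem into a deep network. We go in the opposite direction and build a deep network inside the control problem. The optimality system of \eqref{eq:ocp} takes the form
\[
v=v_0+Rv_+ ,\qquad R=(1+\alpha\Delta^2)^{-1},\qquad v_+=\max\{v,0\},
\]
where $v_0$ is determined by the data. A thin horizontal strip on which $v>0$ acts as a neuron. It reads a function of $x$ and emits a line source that depends nonlinearly on that function.

The main difficulty is that $R$ attenuates and has infinite range. The input of a neuron is much stronger than its output and would overwhelm it at the next neuron. We therefore combine twelve line sources so that their field is, up to a negligible error, a compactly supported spline in $z$. Each of these sources is produced by a much smaller copy of the same device. One level of this recursion multiplies the frequency in $x$ by a large integer $W$, but multiplies the degree of the data only by a constant. With $D$ levels and $W=2^D$, data of degree $2^{O(D)}$ generate the frequency $2^{D^2}$.

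Three ideas are borrowed. The multiplication of oscillations with depth is familiar from Telgarsky \cite{Tel}. The encoding of satisfiability by sparse trigonometric polynomials and the Chinese remainder theorem is due to Plaisted \cite{Pla}. The passage between networks and Boolean circuits is standard; see \cite{VRPS}, which also explains why unconditional superpolynomial size bounds for networks meet open problems in circuit complexity.

\subsection{Contributions}

\begin{enumerate}[label=(\roman*)]
\item There are data in $\cB$, of degree $n$ in $z$ and of bounded trigonometric degree in $x$, whose active set has at least $n^{c\log n}$ components. For these data the unconstrained optimal control changes sign at most twice on each horizontal line (Theorem \ref{thm:active}).
\item No piecewise polynomial approximation on convex cells converges at an exponential rate uniformly on $\cB$. This includes adaptive anisotropic $hp$ methods on such cells and their variational discretizations (Theorem \ref{thm:hp}).
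\item If neural surrogates in the sense of Definition \ref{def:net} approximate $T$ on $\cB$ at an exponential rate, then 3-SAT has circuits of size $2^{O(\sqrt N)}$. Under the nonuniform exponential time hypothesis, their size is at least $(\log\frac1\varepsilon)^{c\log\log(1/\varepsilon)}$ (Theorem \ref{thm:net}).
\end{enumerate}
These are worst-case statements, and the hard data depend on $\varepsilon$. We do not prove a matching upper bound.

\subsection{Organization}

Section \ref{sec:design} designs the modules and assembles them into a tree. Section \ref{sec:real} realizes this tree by data of low degree. Section \ref{sec:lower} derives the lower bounds, and Section \ref{sec:concl} concludes.

\section{Relays: Modules Design}\label{sec:design}

\subsection{Preliminaries}

Let $S=(-\Delta)^{-1}$ with Dirichlet conditions, and put $R=(\alpha+S^2)^{-1}S^2$ and $\omega(x)=\sin\pi x$. The operator $R$ has the kernel
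\[
\Gamma(x,z;x',z')=4\sum_{k,l\ge1}\rho_{kl}\sin k\pi x\,\sin l\pi z\,\sin k\pi x'\,\sin l\pi z',
\qquad \rho_{kl}=\frac1{1+\alpha\pi^4(k^2+l^2)^2}.
\]
Since $\sum(k+l)\rho_{kl}<\infty$, this kernel is bounded and Lipschitz continuous. Hence $R$ also acts on a \emph{line source} $q\otimes\delta_b$, the measure with density $q(x)$ on the line $z=b$.

\begin{lemma}\label{lem:fix}
Let $v_0\in C^2(\overline\Omega)$ vanish on $\partial\Omega$, and take $y_d=\alpha\Delta v_0$, $f=v_0$ and $u_b=\infty$. Then $u^*=(-v)_+$, where $v\in C(\overline\Omega)$ solves $v=v_0+Rv_+$. For every bounded $\tilde v$,
\begin{equation}\label{eq:stab}
\|v-\tilde v\|_\infty\le C\,\|\tilde v-v_0-R\tilde v_+\|_\infty .
\end{equation}
Without the control constraint, the optimal control is $-v_0$.
\end{lemma}

\begin{proof}
The optimality condition \cite{Tro} is $u^*=(-v)_+$ with $v=\alpha^{-1}S(S(u^*+f)-y_d)$. Since $Sy_d=-\alpha v_0$, we have $\alpha(v-v_0)=S^2(u^*+v_0)$. Inserting $u^*=v_+-v$ gives $v-v_0=Rv_+$. Inserting $u^*=-v$ instead gives $v=v_0$, which is the last assertion.

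The map $v\mapsto Rv_+$ is a contraction of $L^2(\Omega)$ with factor $\rho_{11}<1$. This proves \eqref{eq:stab} with the $L^2$ norm on the left. Since $R$ is bounded from $L^2$ to $L^\infty$, one more use of the equation gives \eqref{eq:stab}.
\end{proof}

\begin{lemma}\label{lem:line}
Let $q\in L^\infty(0,1)$ and $b\in[\frac14,\frac34]$.
\begin{enumerate}[label=(\roman*)]
\item We have $|R(q\otimes\delta_b)|\le C\|q\|_\infty\,\omega(x)z(1-z)$ and $|R(q\otimes\delta_b)|\le C\int_0^1|q|\omega$.
\item If $\nu\ge0$ is supported in $|z-b|\le h$ and has mass $\bar\nu(x)=\int\nu(x,z)\,dz$, then
\[
\|R\nu-R(q\otimes\delta_b)\|_\infty\le C\big(h\|\bar\nu\|_\infty+\|\bar\nu-q\|_\infty\big).
\]
\item We have $R(\omega\otimes\delta_b)=\omega(x)G_b(z)$. On each side of $b$, the function $G_b$ coincides with an entire function bounded by $C$ on $|z|\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use $|\sin k\pi x|\le k\,\omega(x)$. If $q_k$ are the sine coefficients of $q$, then
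\[
\sum_{k,l}kl\rho_{kl}|q_k|\le C\sum_k|q_k|/k\le C\|q\|_{L^2},
\]
which gives the first bound in (i). The second follows from $|\Gamma|\le C\omega(x')$. Assertion (ii) holds because $\Gamma$ is bounded and Lipschitz.

In (iii) only the mode $k=1$ occurs. The function $G_b$ is bounded by $C$ and solves $(1+\alpha(\pi^2-\partial_z^2)^2)G_b=\delta_b$. On each side of $b$ it thus lies in a fixed four-dimensional space of entire functions. It is bounded on $[0,\frac14]$ and on $[\frac34,1]$, so equivalence of norms finishes the proof.
\end{proof}

\subsection{Line Sources with a Confined Field}

For each polynomial $\beta$ of degree at most two, there is a $C^4$ quintic spline $\gamma_\beta$ with knots $\pm1,\dots,\pm6$ and support in $[-6,6]$ such that $\gamma_\beta''=\beta$ on $[-1,1]$. To obtain it, take the double primitive of $\beta$ that vanishes to second order at $0$. Write it as $\sum_{j=1}^6a_j(j-t)^5$ and put $\gamma_\beta(t)=\sum_ja_j(j-t)_+^5$ for $t\ge0$. Proceed symmetrically for $t\le0$. The map $\beta\mapsto\gamma_\beta$ is linear.

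\begin{lemma}\label{lem:spline}
Let the coefficients of $\beta$ be bounded by $2$, and let $q\in C^3[0,1]$ vanish at $0$ and $1$. Let $[b-6\ell,b+6\ell]\subset(0,1)$ and $V(x,z)=q(x)\gamma_\beta''((z-b)/\ell)$. Then
\[
\partial_z^4V=\ell^{-3}\sum_{1\le|j|\le6}\beta_j\,q\otimes\delta_{b+j\ell}\quad\text{with }|\beta_j|\le C,
\qquad
\|R(\alpha\partial_z^4V)-V\|_\infty\le C\ell^{3/2}\|q\|_{C^3}.
\]
\end{lemma}

\begin{proof}
The numbers $\beta_j$ are the jumps of $\gamma_\beta^{(5)}$. Let $q_k$ and $\gamma_l$ be the sine coefficients of $q$ and of $\gamma_\beta((\cdot-b)/\ell)$. Integration by parts gives
\[
|q_k|\le C\|q\|_{C^3}k^{-3},\qquad |\gamma_l|\le C\ell(1+l\ell)^{-2}.
\]
The sine coefficients of $V$ are $-(\pi l\ell)^2q_k\gamma_l$. Those of $V-R(\alpha\partial_z^4V)$ carry the additional factor
\[
0\le1-\alpha\pi^4l^4\rho_{kl}\le Ck^2/(k^2+l^2).
\]
Since $k^2l^2/(k^2+l^2)\le k^{3/2}l^{1/2}$, their absolute sum is at most
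\[
C\ell^2\sum_kk^{3/2}|q_k|\sum_ll^{1/2}|\gamma_l|\le C\ell^{3/2}\|q\|_{C^3}.\qedhere
\]
\end{proof}

\subsection{Frequency Multiplication}

A parabolic well with input $X$ emits the mass
\begin{equation}\label{eq:well}
\int_{\mathbb R}(X-t^2)_+\,dt=\tfrac43X_+^{3/2}.
\end{equation}
This mass is nonnegative, whereas Lemma \ref{lem:spline} needs sources of both signs. The next lemma combines wells with positive weights so that their total mass is, up to a small error, a constant plus one harmonic of arbitrary phase. The effect of the constant will be cancelled by the data.

\begin{lemma}\label{lem:mult}
Let $W\ge1$ be an integer, $M=4W$, and $\varphi_m=-\pi+(2m-1)\pi/M$ for $1\le m\le M$. For $0<\kappa\le\frac12$ write $\Phi(\vartheta)=(1+\kappa\cos\vartheta)^{3/2}=\sum_l\Phi_le^{\ii l\vartheta}$. Then
\[
|\Phi_W|\ge\kappa^W\big(c\,2^{-W}W^{-5/2}-3\kappa^2\big).
\]
If $\zeta'\in\mathbb C$, $|\zeta'|\le\frac12$ and $w_m=1+\Rea(\zeta'e^{\ii W\varphi_m})$, then for all $\vartheta$,
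\[
\Big|\frac1M\sum_{m=1}^Mw_m\Phi(\vartheta-\varphi_m)-\Phi_0-\Phi_W\Rea(\zeta'e^{\ii W\vartheta})\Big|\le C\kappa^{3W}.
\]
\end{lemma}

\begin{proof}
The binomial series gives $\Phi_l=\Phi_{-l}\in\mathbb R$ and $|\Phi_l|\le3\kappa^{|l|}$, and also
\[
\big|\Phi_W-\tbinom{3/2}{W}(\kappa/2)^W\big|\le3\kappa^{W+2}.
\]
Since $|\binom{3/2}{W}|\ge cW^{-5/2}$, the first assertion follows. In the weighted average, only the modes $l\equiv0,\pm W\pmod M$ survive. The modes $l=0,\pm W$ give the displayed terms, and all the others satisfy $|l|\ge3W$.
\end{proof}

\subsection{Full Architecture}\label{sec:arch}

\begin{definition}\label{def:signal}
A \emph{signal family of depth $D$} consists of $1\le J\le2^D$ functions $s_j(x)=\Rea(a_je^{2\pi\ii k_jx})$. Here $|a_j|\le2$, and $k_j=W_{j,1}\cdots W_{j,D}$ with integers $1\le W_{j,a}\le2^D$. Its \emph{signals} are
\[
s=\tau+\sum_{j=1}^J\xi_js_j,\qquad |\tau|\le2^D,\quad\xi\in\{0,1\}^J.
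\]
\end{definition}

Fix such a family. The construction uses the scales
\[
\eta=2^{-2^{C_1D}},\qquad \lambda_a=\eta^{73^a}\quad(0\le a\le D).
\]
The letter $K$ denotes quantities bounded by $\exp(2^{CD})$, where $C$ does not depend on $C_1$. Only finitely many such bounds occur. We fix $C_1$ so large that $K\eta^{2^{-D}}\le\frac1{100}$ for all of them. In particular $K\eta^{1/2}\le\frac1{100}$.

\paragraph{The root.}
With $n_j=6J+j$ and $\gamma_1$ the spline for $\beta=1$, put
\[
V_0(x,z)=\eta^{-24}\omega(x)\sum_{j=1}^J\xi_js_j(x)\,\gamma_1''\Big(\frac{z-1/2}{n_j\eta^{16}}\Big).
\]
By Lemma \ref{lem:spline}, $\alpha\partial_z^4V_0$ is a sum of $12J$ line sources $\omega\Rea(\zeta e^{2\pi\ii k_jx})\otimes\delta_b$ with $|\zeta|\le C\eta^{-72}$. Their positions $b$ are distinct points of $\frac12+\eta^{16}(\mathbb Z\setminus\{0\})$. At each of them we place a relay of level one, also when $\zeta=0$.

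\paragraph{The relays.}
A relay $g$ of level $a\in\{1,\dots,D\}$ that descends from the term $s_j$ has a center $b=b_g$ and the parameters
\[
\lambda=\lambda_a,\qquad W=W_{j,a},\qquad \vartheta(x)=2\pi W_{j,a+1}\cdots W_{j,D}\,x .
\]
Its task is to produce the line source $\omega\Rea(\zeta e^{\ii W\vartheta})\otimes\delta_b$ required by its parent, where $|\zeta|\le C\lambda_{a-1}^{-72}$. If $a<D$, its input is the field
\begin{equation}\label{eq:Vg}
V_g(x,z)=\lambda^{-24}\omega(x)\big(\gamma_\beta''(t)\cos\vartheta+\gamma_{\tilde\beta}''(t)\sin\vartheta\big),
\qquad t=\frac{z-b}{\lambda^{16}},
\end{equation}
with $\beta(t)=\lambda^2-t^2$ and $\tilde\beta(t)=2\lambda t$. The twelve line sources in $\alpha\partial_z^4V_g$ are assigned to twelve relays of level $a+1$, the children of $g$. If $a=D$, then $\vartheta=2\pi x$, the relay has no children, and we put $V_g=0$. Its input will come from the data.

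\paragraph{The wells.}
For a relay $g$, use Lemma \ref{lem:mult} with $\kappa=\lambda^{1/W}\le\eta^{2^{-D}}$. Then $|\Phi_W|\ge\lambda/K$, and
\[
\zeta'=\frac{3\lambda^2\zeta}{4M\Phi_W}\quad\text{satisfies}\quad|\zeta'|\le K\lambda_a\lambda_{a-1}^{-72}=K\lambda_{a-1}\le\tfrac12 .
\]
With $t_m=\tan(\varphi_m/2)$, put
\begin{equation}\label{eq:par}
z_m=b+\lambda^{17}t_m,\qquad A_m=\lambda^{-22}(1+t_m^2),\qquad h_m=\frac{\kappa\lambda^{20}w_m}{1+t_m^2}.
\end{equation}
For $a<D$, the half-angle formulas give
\begin{equation}\label{eq:phase}
V_g(x,z_m)=\omega(x)A_m\cos(\vartheta-\varphi_m).
\end{equation}
The relay has $M$ \emph{wells}, with centers $z_m$ and profiles
\[
P(x,z)=\frac{A_m}\kappa\Big(1-\frac{(z-z_m)^2}{h_m^2}\Big)+\mathbf 1_{\{a=D\}}A_m\cos(2\pi x-\varphi_m).
\]
The root has one well, of level zero, with center $\frac12$ and profile
\[
P(x,z)=\eta^{-24}\big(\tau-\eta^{-40}(z-\tfrac12)^2\big).
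\]

We index all wells by $i$, with centers $z_i$ and profiles $P_i$. There are at most $2^{CD}$ of them. For a well of level $a$, let $I_i$ be the interval about $z_i$ of radius $\varrho_i=\lambda_a^{19}$, and let $I_i^\circ$ be the one of radius $\eta^{1/2}\varrho_i$.

The numbers $t_m$ have gaps at least $\pi/M$ and satisfy $\pi/(2M)\le|t_m|\le2M/\pi$. Hence the intervals $I_i$ are disjoint and contain no relay center. On the interval of a well, only the fields of its owner and of the owner's ancestors can be nonzero. All these intervals, and the supports of all fields, lie in $|z-\frac12|<\eta$. The intervals do not depend on $(\tau,\xi)$.

Finally, define the background and the output by
\begin{equation}\label{eq:GO}
G(z)=\sum_g\mu_gG_{b_g}(z),\quad\mu_g=\tfrac43\lambda^{-2}M\Phi_0,
\qquad\qquad O_s=\tfrac43R\big(\omega s_+^{3/2}\otimes\delta_{1/2}\big),
\end{equation}
where $\lambda$, $M$ and $\Phi_0$ are those of $g$. The function $G$ does not depend on $(\tau,\xi)$.

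\section{Realization of the Relays by Data of Low Degree}\label{sec:real}

Call a polynomial \emph{short} if its degree, and the logarithm of the absolute sum of its coefficients, are at most $2^{C'D}$. The constant $C'$ may depend on $C_1$ and is increased finitely many times.

\subsection{Separation of the Wells}

The wells are extremely close to one another. They can nevertheless be separated by short polynomials, because the branching of the tree is bounded except at the two ends of each path.

\begin{lemma}\label{lem:sep}
There are short polynomials $\chi_i\ge0$ and $Y\ge0$, independent of $(\tau,\xi)$, such that:
\begin{enumerate}[label=(\roman*)]
\item $|\chi_i-1|\le\frac18$ on $I_i$, and $\chi_i\le\frac18$ on $I_{i'}$ for $i'\ne i$;
\item $Y\le\frac12$ on $\bigcup_iI_i^\circ$, and $Y\ge2$ on $[0,1]\setminus\bigcup_iI_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We form a tree of nested intervals with leaves $I_i$. A relay with center $b$ and scale $\lambda$ has the interval about $b$ of radius $7\lambda^{16}$. Its children are its sub-relays and its \emph{window}, the interval about $b$ of radius $M\lambda^{17}$. The children of the window are the wells of the relay. Windows and wells have the scale of their relay. The root has scale $\eta$, and its children are its own well and the relays of level one.

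Consider a node of scale $\lambda$ with $m$ children. Let $L$ be the Lagrange polynomial on their centers that equals one at the center of a chosen child. The unit of length is $\lambda^{16}$ for the root and the relays, and $\lambda^{17}$ for windows. In this unit, the centers have gaps at least $2^{-CD}$ and diameter at most $2^{CD}$, and the children have radii at most $K\lambda$. Also $m\le2^{CD}$. Therefore
\begin{equation}\label{eq:lag}
|L-1|\le K\lambda\ \text{on the chosen child},\qquad
|L|\le K\lambda\ \text{on the other children},\qquad
|L|\le\lambda^{-18m}\ \text{on }[0,1].
\end{equation}

Fix a leaf $i$. Number the nodes on the path from the root to $i$ by $j=0,\dots,H$, where $H\le D+2$. Let $\lambda_{(j)}$ be their scales, so that $\lambda_{(j+1)}\ge\lambda_{(j)}^{73}$. For $j<H$, let $m_j$ be the number of children of node $j$, and let $L_j$ be the Lagrange polynomial that chooses node $j+1$. Define
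\[
d_H=38,\qquad r_j=74d_{j+1},\qquad d_j=36m_jr_j+73d_{j+1},\qquad
\chi_i=\prod_{j<H}L_j^{2r_j}.
\]
We have $m_j\le13$ except at the root and at the window. Hence
\[
\deg\chi_i\le d_0\le C^H\prod_jm_j\le2^{CD},
\]
with $C$ independent of $C_1$. All gaps between centers of siblings exceed $\lambda_D^{18}$, so $\chi_i$ is short. By \eqref{eq:lag} and downward induction,
\begin{equation}\label{eq:tail}
\varrho_i^{-2}\prod_{j\le j'<H}L_{j'}^{2r_{j'}}\le\lambda_{(j)}^{-d_j}\quad\text{on }[0,1].
\end{equation}

On $I_i$, \eqref{eq:lag} gives $|\chi_i-1|\le K\eta$. Now let $i'\ne i$, and let $j$ be the last node common to the two paths. On $I_{i'}$, the factors with index below $j$ have product at most $2$. The factor with index $j$ is at most $(K\lambda_{(j)})^{2r_j}\le\lambda_{(j)}^{r_j}$. Together with \eqref{eq:tail} for $j+1$, this gives
\begin{equation}\label{eq:cross}
\varrho_i^{-2}\chi_i\le2\lambda_{(j)}^{\,r_j-73d_{j+1}}\le\eta\quad\text{on }I_{i'}.
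\end{equation}
This proves (i).

Put $Y(z)=\eta^{-1/2}\sum_i\chi_i(z)(z-z_i)^2\varrho_i^{-2}$. On $I_i^\circ$, \eqref{eq:cross} gives $Y\le K\eta^{1/2}\le\frac12$. Given any $z\in[0,1]$, descend from the root, always choosing the child whose center is nearest to $z$. Every linear factor of every $L_j$ on this path has modulus at least $\frac12$ at $z$. The leaf $i$ that is reached thus satisfies $\chi_i(z)\ge2^{-d_0}\ge1/K$. If $z\notin I_i$, then $Y(z)\ge\eta^{-1/2}/K\ge2$.
\end{proof}

\subsection{Construction of the Data}

\begin{proposition}\label{prop:data}
There are short polynomials $q_0,q_1,q_2$, depending affinely on $(\tau,\xi)$, such that the functions
\begin{align}
v_0&=\omega(x)\,z(1-z)\big(q_0(z)+q_1(z)\cos2\pi x+q_2(z)\sin2\pi x\big),\label{eq:v0}\\
\tilde v&=v_0+\omega G+V_0+\sum_gV_g+\eta^{-4}O_s\label{eq:vt}
\end{align}
have the following properties.
\begin{enumerate}[label=(\roman*)]
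\item $v_0+\omega G-\omega P_i\le K\omega$ for $z\in I_i$, and $|v_0+\omega G-\omega P_i|\le K\omega$ for $z\in I_i^\circ$.
\item $\tilde v\le0$ for $z\notin\bigcup_iI_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $z\in I_i$ write
\[
\frac{P_i-G}{z(1-z)}=F_{i0}(z)+F_{i1}(z)\cos2\pi x+F_{i2}(z)\sin2\pi x .
\]
The interval $I_i$ contains no relay center. By Lemma \ref{lem:line}(iii), each $F_{il}$ extends holomorphically to $|z-\frac12|\le\frac14$ with modulus at most $\exp(2^{C'D})$. Hence a short Taylor polynomial $p_{il}$ about $\frac12$ approximates $F_{il}$ within $1$ on $I_i$.

The map $t\mapsto3t^2-2t^3$ sends a point at distance $d\le\frac18$ from $0$ or $1$ to a point at distance at most $4d^2$ from it. Composing $\chi_i$ with $j$ copies of this map multiplies the degree by $3^j$ and reduces the errors in Lemma \ref{lem:sep}(i) to $2^{-2^j}$. With $j=O(D)$ we obtain short polynomials $\tilde\chi_i$ such that $p_l=\sum_i\tilde\chi_ip_{il}$ is within $2$ of $F_{il}$ on every $I_i$.

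Take $q_0=p_0-Y^\nu$, $q_1=p_1$ and $q_2=p_2$, with an integer $\nu\ge1$. Then (i) follows from $Y\ge0$ and from $Y\le\frac12$ on $I_i^\circ$. By Lemma \ref{lem:line}(i), the terms of $\tilde v$ other than $-\omega z(1-z)Y^\nu$ have total modulus at most $\Lambda\omega z(1-z)$, where $\log\Lambda\le2^{C'D}$. Choosing $\nu=\lceil\log_2\Lambda\rceil$ gives (ii), and $q_0$ is short.

All degrees and exponents can be chosen independently of $(\tau,\xi)$, so the $q_l$ are affine in the profiles. The profile of the root is affine in $\tau$. A profile of level one depends on a single bit $\xi_j$, and every function of one bit is affine. The other profiles do not depend on $(\tau,\xi)$.
\end{proof}

\subsection{The Embedding Theorem}

\begin{theorem}\label{thm:embed}
There is a constant $C_0$ with the following property. For every signal family of depth $D$, and $n=2^{C_0D}$, there are numbers $\sigma,\eta\in[2^{-n},1]$ with $\eta\le2^{-2^D}$, and data $(y_d,f)\in\cB$ depending affinely on $(\tau,\xi)$. The data are polynomials of degree at most $n$ in $z$ and trigonometric polynomials of degree at most three in $\pi x$. Their optimal control is $u^*=(-v)_+$ with $v$ continuous, and the following hold.
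\begin{enumerate}[label=(\roman*)]
\item For $|t|\le2$,
\[
\big|v(x,\tfrac12+\eta^{20}t)-\sigma\eta^{-20}\omega(x)\big(s(x)-t^2\big)\big|\le\sigma/\eta .
\]
\item There is a function $U$ with $|U|\le1$, depending affinely on $(\tau,\xi)$, such that
\[
|u^*-U+\sigma O_s|\le\sigma\eta\qquad\text{for }|z-\tfrac12|\ge\eta .
\]
\item The unconstrained optimal control changes sign at most twice on each horizontal line.
\end{enumerate}
\end{theorem}

\begin{proof}
We show that the function $\tilde v$ in \eqref{eq:vt} has residual at most $K$ in \eqref{eq:stab}. By Proposition \ref{prop:data}(ii), $\tilde v_+$ is supported in the intervals of the wells.

\emph{Step 1: a well of a relay.}
Let $g$ have level $a\ge1$ and scale $\lambda$. Let $I$ be the interval of its $m$-th well, and put $t=(z-z_m)/h_m$. If $a<D$, then $|\partial_zV_g|\le K\lambda^{-39}\omega$ on $I$, since the derivatives of $\beta$ and $\tilde\beta$ in \eqref{eq:Vg} are at most $K\lambda$ there. So $V_g$ differs from \eqref{eq:phase} by at most $K\lambda^{-20}\omega$ on $I$. If $a=D$, the right side of \eqref{eq:phase} is supplied by the profile.

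The fields of the ancestors are at most $K\lambda_{a-1}^{-24}\omega$, and $|\eta^{-4}O_s|\le K\eta^{-4}\omega$ by Lemma \ref{lem:line}(i). Both are at most $K\lambda^{-1}\omega$. Proposition \ref{prop:data}(i) now gives
\[
\tilde v=\omega\Big[\frac{A_m}\kappa\big(1+\kappa\cos(\vartheta-\varphi_m)-t^2\big)+E\Big],
\]
with $E\le K\lambda^{-20}$ on $I$ and $|E|\le K\lambda^{-20}$ on $I^\circ$. Since $A_m\ge\lambda^{-22}$, we have $\tilde v\le0$ for $|t|\ge2$. The set $|t|\le2$ has length at most $6\lambda^{20}$ and lies in $I^\circ$. By \eqref{eq:well} and \eqref{eq:par},
\[
\int_I\tilde v_+\,dz=\tfrac43\lambda^{-2}w_m\,\omega\,\Phi(\vartheta-\varphi_m)+O(K).
\]

\emph{Step 2: a whole relay.}
Let $\nu_g$ be the restriction of $\tilde v_+$ to the wells of $g$. Sum over $m$ and apply Lemma \ref{lem:mult}, noting that $\kappa^{3W}=\lambda^3$. By the choice of $\zeta'$,
\[
\int\nu_g\,dz=\mu_g\omega+\omega\Rea(\zeta e^{\ii W\vartheta})+O(K).
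\]
This mass is at most $K\lambda^{-2}$ and lies within $K\lambda^{17}$ of $b_g$. Lemma \ref{lem:line}(ii) gives
\begin{equation}\label{eq:relay}
R\nu_g=\mu_g\,\omega G_{b_g}+R\big(\omega\Rea(\zeta e^{\ii W\vartheta})\otimes\delta_{b_g}\big)+O(K)
\end{equation}
uniformly on $\Omega$.

\emph{Step 3: the well of the root.}
Put $t=(z-\frac12)/\eta^{20}$. On the interval $I$ of this well, $V_0=\eta^{-24}\omega\,(s-\tau)$ and all $V_g$ vanish. Thus
\begin{equation}\label{eq:root}
\tilde v=\omega\big[\eta^{-24}(s-t^2)+E\big],
\end{equation}
with $E\le K\eta^{-4}$ on $I$ and $|E|\le K\eta^{-4}$ on $I^\circ$. Since $|s|\le K$, the restriction $\nu_0$ of $\tilde v_+$ to $I$ is supported in $|t|\le K$, which lies in $I^\circ$. By \eqref{eq:well} and Lemma \ref{lem:line}(ii), $R\nu_0=\eta^{-4}O_s+O(K)$.

\emph{Step 4: the residual.}
The line sources in \eqref{eq:relay} add up to $\alpha\partial_z^4(V_0+\sum_gV_g)$. A field of scale $\lambda$ is a sum of at most $K$ terms of the form in Lemma \ref{lem:spline}. These have $\ell\le K\lambda^{16}$, and $\|q\|_{C^3}\le K\lambda^{-24}$ because all frequencies are at most $2^{D^2}$. The error in that lemma is therefore at most $K\lambda^{24}\lambda^{-24}=K$. Summing over the at most $K$ relays, we obtain
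\[
R\tilde v_+=\omega G+V_0+\sum_gV_g+\eta^{-4}O_s+O(K)=\tilde v-v_0+O(K).
\]
By \eqref{eq:stab}, the solution $\hat v$ of $\hat v=v_0+R\hat v_+$ satisfies $\|\hat v-\tilde v\|_\infty\le K$.

\emph{Step 5: normalization.}
The equation is positively homogeneous. Take
\[
(y_d,f)=\sigma\eta^4(\alpha\Delta v_0,v_0),\qquad v=\sigma\eta^4\hat v,\qquad U=-\sigma\eta^4(v_0+\omega G).
\]
Since the $q_l$ are short, there is $\sigma\in(0,1]$, with $\log(1/\sigma)\le2^{C'D}$ and independent of $(\tau,\xi)$, for which $(y_d,f)\in\cB$, $|U|\le1$ and $|v|<u_b$. By Lemma \ref{lem:fix}, $(-v)_+$ is optimal without the upper bound. It satisfies that bound, so it solves \eqref{eq:ocp}.

Assertion (i) follows from \eqref{eq:root}. For $|z-\frac12|\ge\eta$ we have $\tilde v=v_0+\omega G+\eta^{-4}O_s\le0$. Hence $|u^*-U+\sigma O_s|\le K\sigma\eta^4$ there, which gives (ii). Assertion (iii) follows from Lemma \ref{lem:fix} and \eqref{eq:v0}.
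\end{proof}

\section{Lower Bounds for the Solution Operator}\label{sec:lower}

\subsection{Active Sets and Piecewise Polynomial Methods}

In this subsection we use Theorem \ref{thm:embed} with the single signal
\begin{equation}\label{eq:cos}
s(x)=\cos2\pi kx,\qquad k=(2^D)^D=2^{D^2}.
\end{equation}
We write $A=\sigma\eta^{-20}$. The error in Theorem \ref{thm:embed}(i) is then $A\eta^{19}$. Note that $\omega\ge0.7$ on $[\frac14,\frac34]$.

\begin{theorem}\label{thm:active}
For every sufficiently large $n$ there are data in $\cB$, of degree at most $n$ in $z$ and of trigonometric degree at most three in $\pi x$, such that the active set $\{u^*=0\}$ has at least $n^{c\log n}$ connected components. The unconstrained optimal control for these data changes sign at most twice on each horizontal line.
\end{theorem}

\begin{proof}
Take the largest $D$ with $2^{C_0D}\le n$. For each integer $j$ with $k/4<j<3k/4$, consider the rectangle
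\[
|kx-j|\le\tfrac12,\qquad |z-\tfrac12|\le2\eta^{20}.
\]
We have $s-t^2=1$ at its center and $s-t^2\le-1$ on its boundary. By Theorem \ref{thm:embed}(i), $u^*$ vanishes at the center and is positive on the boundary. So the interior of each rectangle contains a component of the active set. There are $k/2-1\ge n^{c\log n}$ rectangles, with disjoint interiors. The last assertion is Theorem \ref{thm:embed}(iii).
\end{proof}

\begin{theorem}\label{thm:hp}
For every sufficiently small $\varepsilon>0$ there are data in $\cB$ with the following property. Let $P$ be a piecewise polynomial of total degree at most $p$ on any partition of $\Omega$ into $N_c$ convex cells. Let $\hat u$ be either $P$ or its pointwise projection onto $[0,u_b]$. If $\|\hat u-u^*\|_{L^2(\Omega)}\le\varepsilon$, then
\[
N_c\,(p+1)\ge\big(\log\tfrac1\varepsilon\big)^{c\log\log(1/\varepsilon)} .
\]
\end{theorem}

\begin{proof}
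Take the largest $D$ for which $n=2^{C_0D}$ satisfies $\varepsilon\le2^{-2n}$. Then $\varepsilon\le\sigma\eta$ and $D\ge c\log\log(1/\varepsilon)$.

Consider $x\in[\frac14,\frac34]$ and $|z-\frac12|\le\eta^{20}/2$. By Theorem \ref{thm:embed}(i), $u^*=0$ where $s\ge\frac12$, and $u^*\ge A/4$ where $s\le-\frac12$. In particular $A/8<u_b$. These two conditions on $s$ hold alternately on at least $k-1$ intervals of length $1/(3k)$.

On some horizontal line in this band, the integral of $|\hat u-u^*|^2$ is at most $2\varepsilon^2\eta^{-20}$. For large $D$ this is less than $(A/8)^2/(3k)$. Each of the intervals therefore contains a point of this line where $|\hat u-u^*|<A/8$. It follows that $\hat u-A/8$, and hence $P-A/8$, changes sign at least $k-2$ times on the line. The line meets each cell in an interval, so the number of sign changes is at most $N_c(p+1)$. Now use \eqref{eq:cos}.
\end{proof}

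\subsection{Neural Networks}

A deep network can oscillate rapidly, so counting sign changes is not enough to exclude an exponential rate. We use the output term in Theorem \ref{thm:embed}(ii) instead.

\begin{definition}\label{def:net}
Fix a finite set of globally Lipschitz activation functions, each of which can be evaluated to $b$ binary places at $b$-bit arguments in time polynomial in $b$. A \emph{neural surrogate} $\cN(y_d,f;x,z)$ is a feedforward network whose inputs are the point $(x,z)$ and finitely many linear functionals of $(y_d,f)$. Every other node computes an affine combination of earlier nodes, a product of two earlier nodes, or an activation of an earlier node.

The surrogate has \emph{size at most $\Sigma$} if it has at most $\Sigma$ nodes and edges, and if its weights, its biases and the values of its nodes on $\cB\times\overline\Omega$ have modulus at most $2^\Sigma$.
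\end{definition}

The functionals, the depth and the precision of the weights are unrestricted. The activations may include ReLU, GELU, $\tanh$ and $\sin$. Constants below may depend on the chosen activations. The definition covers DeepONets. It also covers Fourier neural operators and iUzawa-Nets that are evaluated on a grid and followed by bilinear or trigonometric interpolation.

Describe a 3-SAT formula in $N$ variables by the indicator vector of its clauses among the $8N^3$ triples of literals. Let $\mathsf C(N)$ be the least size of a Boolean circuit that decides satisfiability from this vector. By the \emph{nonuniform exponential time hypothesis} we mean that $\mathsf C(N)\ge2^{c_*N}$ for some $c_*>0$ and all large $N$; compare \cite{IP}.

\begin{lemma}[after Plaisted \cite{Pla}]\label{lem:sat}
Let $N=m^2$. There are a signal family of depth $D=15m$ and an affine map from formulas $F$ to parameters $(\tau,\xi)$ whose signals $s_F$ satisfy the following. If $F$ is unsatisfiable, then $s_F<0$ everywhere. If $F$ is satisfiable, then $\int_0^1\omega^2(s_F)_+^{3/2}\ge2^{-CN}$.
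\end{lemma}

\begin{proof}
Split the variables into $m$ blocks of size $m$. By Bertrand's postulate there are primes $p_j\in(2^{m+j-1},2^{m+j}]$ for $1\le j\le m$. Let $Q=\prod_jp_j$. An integer $a$ encodes the assignment whose $j$-th block consists of the last $m$ bits of $a\bmod p_j$. By the Chinese remainder theorem, every assignment is encoded by some $a\in\{0,\dots,Q-1\}$.

For a clause $\gamma$, let $Q_\gamma\le64^m$ be the product of the primes of the blocks that it meets. Whether $a$ violates $\gamma$ depends only on $a\bmod Q_\gamma$. Define a sum of Fej\'er kernels by
\[
H_\gamma(t)=\sum_{\substack{a\bmod Q_\gamma\\ a\text{ violates }\gamma}}
\left(\frac{\sin\pi(Q_\gamma t-a)}{Q_\gamma\sin\pi(t-a/Q_\gamma)}\right)^2,
\qquad
s_F(x)=\frac13-\sum_{\gamma\in F}H_\gamma\Big(\frac{Q}{Q_\gamma}x\Big).
\]
The corresponding sum over all residues equals one. So $H_\gamma$ is a trigonometric polynomial of degree less than $Q_\gamma$ with $0\le H_\gamma\le1$.

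Expand each $H_\gamma$ into harmonics. This gives at most $8N^364^m\le2^{15m}$ nonconstant terms, each of amplitude at most $2$. Their frequencies are $lQ/Q_\gamma$ with $1\le l<64^m$, and each is a product of at most $m$ integers not exceeding $64^m$. After padding with factors one, these terms form a signal family of depth $15m$. The bit of a term is the indicator of its clause. The constant term $\tau$ is affine in the indicators and satisfies $|\tau|\le8N^3$.

Suppose that $F$ is unsatisfiable. Given $x$, let $a$ be an integer nearest to $Qx$. It violates some $\gamma\in F$, and the corresponding Fej\'er kernel is at least $4/\pi^2>\frac13$. Thus $s_F(x)<0$.

If $a$ satisfies $F$, then $s_F(a/Q)=\frac13$. Bernstein's inequality gives $|s_F'|\le16\pi N^3Q$. So $s_F\ge\frac16$ on a subinterval of $[0,1]$ of length $c/(N^3Q)$. The integral is then at least $c(N^3Q)^{-3}$, and $Q\le4^N$.
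\end{proof}

\begin{theorem}\label{thm:net}
Let $\varepsilon>0$ be sufficiently small, and let $\cN$ be a neural surrogate of size at most $\Sigma$ with
\[
\sup_{(y_d,f)\in\cB}\big\|\cN(y_d,f;\cdot)-T(y_d,f)\big\|_{L^2(\Omega)}\le\varepsilon .
\]
Then
\begin{equation}\label{eq:main}
\mathsf C(N)\le\big(\Sigma+\log\tfrac1\varepsilon\big)^C\qquad\text{for }N=\big\lfloor c\log\log\tfrac1\varepsilon\big\rfloor^2 .
\end{equation}
In particular, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If such surrogates exist for all small $\varepsilon$ with $\Sigma$ polynomial in $\log(1/\varepsilon)$, then $\mathsf C(N)\le2^{O(\sqrt N)}$.
\item Under the nonuniform exponential time hypothesis, $\Sigma\ge(\log\frac1\varepsilon)^{c'\log\log(1/\varepsilon)}$ for some $c'>0$ and all small $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m=\lfloor c\log\log(1/\varepsilon)\rfloor$, $N=m^2$, $D=15m$ and $n=2^{C_0D}$. Choose $c$ so small that $\varepsilon\le2^{-2n}$. Apply Theorem \ref{thm:embed} to the family in Lemma \ref{lem:sat}; then $\varepsilon\le\sigma\eta$. Each formula $F$ gives data in $\cB$ and a function $U_F$, both affine in the indicator vector of $F$. Let $\cN_F$ be the output of the surrogate on these data, and write $O_F=O_{s_F}$.

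Call a point \emph{bad for $F$} if
\[
|z-\tfrac12|<\eta\qquad\text{or}\qquad|U_F-\cN_F-\sigma O_F|>\sigma\eta^{1/2}.
\]
By Theorem \ref{thm:embed}(ii), the function $U_F-\cN_F-\sigma O_F$ has $L^2$ norm at most $2\sigma\eta$ on $|z-\frac12|\ge\eta$. By Chebyshev's inequality, the bad points have measure at most $6\eta$.

If $F$ is unsatisfiable, then $O_F=0$. If $F$ is satisfiable, put $\mathcal I=\int_0^1\omega^2(s_F)_+^{3/2}\ge2^{-CN}$. Lemma \ref{lem:line}(i) gives $|O_F|\le C\mathcal I$, while
\[
\int_\Omega O_F\sin\pi x\,\sin\pi z=\tfrac43\rho_{11}\mathcal I .
\]
Hence $O_F\ge\frac23\rho_{11}\mathcal I$ on a set $E_F$ of measure at least a constant $c_1>0$. Since $\eta\le2^{-2^{15m}}$, we have $O_F\ge4\eta^{1/2}$ on $E_F$ for large $m$.

Choose $CN^3$ independent uniform points in $\Omega$, with $C$ sufficiently large. There are $2^{8N^3}$ formulas, and
\[
2^{8N^3}\Big(6\eta\,CN^3+(1-c_1)^{CN^3}\Big)<1
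\]
for large $m$. So there is a fixed set $X$ of $CN^3$ points which contains no bad point of any formula and meets $E_F$ for every satisfiable $F$. For this set,
\[
\max_X\,(U_F-\cN_F)\ \begin{cases}\le\sigma\eta^{1/2},&F\text{ unsatisfiable},\\ \ge3\sigma\eta^{1/2},&F\text{ satisfiable}.\end{cases}
\]

It remains to evaluate this maximum by a Boolean circuit, to within $2^{-2n-1}$. The values of $U_F$ on $X$ and the inputs of $\cN_F$ are affine in the indicator vector. Their coefficients have modulus at most $2^{\Sigma+1}$, as one sees from the formulas with at most one clause. Store rounded versions of these coefficients, of the points of $X$, of the weights and of the threshold $2\sigma\eta^{1/2}$ in the circuit.

As long as the accumulated error is below one, each node amplifies it by at most $2^{C\Sigma}$. Fixed-point arithmetic with $C(\Sigma^2+n)$ bits therefore suffices. The circuit has size polynomial in $\Sigma+n$, which proves \eqref{eq:main}. Assertions (i) and (ii) follow because $\log(1/\varepsilon)=2^{\Theta(\sqrt N)}$ and $\mathsf C$ is nondecreasing.
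\end{proof}

\begin{remark}
Consider a finite implementation of an iUzawa-Net with $O(\log(1/\varepsilon))$ shared layers, as in \cite[Section 4]{SYYZ}, that has uniform accuracy $\varepsilon$ on $\cB$. Suppose that its weights and neuron values have logarithms polynomial in $\log(1/\varepsilon)$. By Theorem \ref{thm:net}(i), the number of operations in the shared layer cannot be polynomial in $\log(1/\varepsilon)$ unless $\mathsf C(N)\le2^{O(\sqrt N)}$. This holds for every choice of learned preconditioners and PDE surrogates, and for any amount of offline training.
\end{remark}

\section{Conclusions}\label{sec:concl}

A single pointwise bound enables the Poisson control problem to carry out a deep computation on data of low degree. This produces active sets with superpolynomially many components. It rules out a uniform exponential rate on a ball of analytic data for piecewise polynomial methods on convex cells. It does the same for the neural surrogates of Definition \ref{def:net}, unless 3-SAT has circuits of size $2^{O(\sqrt N)}$. Under that assumption, a logarithmic number of unrolled layers cannot be turned into a polylogarithmic online cost.

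The hard instances are nearly degenerate and the lower bound grows slowly. It is therefore consistent with the good performance reported in \cite{SYYZ} for random data at moderate accuracy. We have not determined whether the exponent $\log\log(1/\varepsilon)$ is sharp, nor what happens for one fixed analytic datum or on average over random data.

\end{document}
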